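\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ID}{\mathrm{ID}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\EXPSPACE}{\textsf{EXPSPACE}}

\title{Doubly Exponential Lower Bounds for Symbolic Computations\\ in Causal and Graphical Models}
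\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symbolic computation in linear structural causal models is usually said to have doubly exponential cost. This is the worst case for arbitrary polynomial systems, and the special systems defined by graphs might have been easier. We show that they are not. The vanishing ideal of a Gaussian graphical model on $n$ nodes, directed acyclic or undirected, can require generators of degree $2^{2^{n^{2-o(1)}}}$, which is optimal up to the $o(1)$ term. The same growth occurs in causal identification as soon as some edges are in doubt. Deciding whether one rational formula identifies an effect both in a mixed graph and in a given subgraph is \EXPSPACE-complete. Such a formula can require doubly exponential degree even if each of the two graphs has a formula of degree at most three.
\end{abstract}

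\section{Introduction}

A linear structural causal model is specified by an acyclic mixed graph $G=(V,D,B)$ whose nodes index a random vector $X$. The model postulates that
\[
X=\Lambda^{\top}X+\varepsilon .
\]
The direct causal effect $\lambda_{uv}$ is zero unless $u\to v\in D$. An off-diagonal entry $\omega_{uv}$ of $\Omega=\mathrm{Var}[\varepsilon]$ is zero unless $u\leftrightarrow v\in B$. The observable covariance matrix is then
\begin{equation}\label{eq:cov}
\Sigma=(I-\Lambda)^{-\top}\Omega(I-\Lambda)^{-1}.
\end{equation}
For $B=\emptyset$, this is the Gaussian graphical model of a directed acyclic graph (DAG).

The algebraic study of these models centers on two tasks \citep{drton2018}. The first is to find rational formulas that express a causal effect in terms of $\Sigma$. The second is to find generators of the \emph{vanishing ideal}, which consists of all polynomial constraints that the model imposes on $\Sigma$. In the first task, it matters that an edge only permits a parameter to be nonzero. An analyst who includes an edge as a precaution needs a formula that remains valid if the edge turns out to be absent.

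\begin{example}\label{ex:intro}
Consider two confounded treatment--outcome pairs, $u_i\to v_i$ and $u_i\leftrightarrow v_i$, with effects $\lambda_i$ and instruments $z_i\leftrightarrow u_i$, for $i=1,2$. Add the edges $u_1\leftrightarrow v_2$ and $u_2\leftrightarrow v_1$, and call the graph $G$. Its covariances satisfy
\begin{equation}\label{eq:link}
\sigma_{v_1v_2}=\sigma_{u_1v_2}\lambda_1+\sigma_{u_2v_1}\lambda_2,
\qquad \sigma_{z_iv_i}=\sigma_{z_iu_i}\lambda_i .
\end{equation}
Suppose that $z_1\leftrightarrow u_1$ and $u_2\leftrightarrow v_1$ are in doubt, and let $G_0$ be the graph without them. The formula $\lambda_1=\sigma_{z_1v_1}/\sigma_{z_1u_1}$ is correct in $G$, but reads $0/0$ in $G_0$. The formula $\lambda_1=\sigma_{v_1v_2}/\sigma_{u_1v_2}$ is correct in $G_0$, but wrong in $G$. A \emph{common formula}, correct in both graphs, is
\[
\lambda_1=\frac{\sigma_{v_1v_2}\sigma_{z_2u_2}-\sigma_{u_2v_1}\sigma_{z_2v_2}}{\sigma_{u_1v_2}\sigma_{z_2u_2}} .
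\]
\end{example}

Formulas and constraints can both be computed by eliminating parameters from~\eqref{eq:cov} with Gr\"obner bases \citep{garcia2010}. The doubly exponential cost of this method is a standard motivation for alternatives \citep{doerfler2024,hollering2026,zander2026}. In particular, \citet{hollering2026} stop the computation at a prescribed degree and observe large gains. However, the doubly exponential cost is known from general polynomial ideals \citep{mayr1982}. To our knowledge, it has not been shown to occur for ideals that come from graphs.

There were reasons to hope that it does not. Generic identifiability is decidable in polynomial space \citep{doerfler2024}. The vanishing minors of $\Sigma$ are characterized by trek separation \citep{sullivant2010}. Minors generate the vanishing ideal for trees \citep{sullivant2008} and generalized Markov chains \citep{fink2016}. They also do so for undirected block graphs, as conjectured by \citet{sturmfels2010} and proved by \citet{misra2021}. Many further constraints are resultants or nested determinants \citep{drton2007,drton2020}; see \citet{solus2026} for a recent account of implicitization in graphical models. Moreover, the degree of every model variety is only singly exponential.

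In this paper, we show that graphs attain the general worst case. Our main results can be summarized as follows.

\begin{theorem}\label{thm:intro}\leavevmode
\begin{itemize}
\item[(i)] There are DAGs, and there are undirected graphs, with at most $n$ nodes whose vanishing ideals require generators of degree $2^{2^{n^{2-o(1)}}}$.
\item[(ii)] Deciding whether a direct causal effect has a common formula for an acyclic mixed graph $G$ and a subgraph $G_0$ is \EXPSPACE-complete. On at most $n$ nodes, the least degree of a common formula can be $2^{2^{n^{2-o(1)}}}$, even if the effect has a formula of degree one in $G$ and a formula of degree three in $G_0$.
\end{itemize}
In both parts, degree $2^{2^{O(n^2)}}$ always suffices.
\end{theorem}

By part (i), no family of constraints with arithmetic circuits of polynomial size generates all vanishing ideals. It also yields graphs on which the algorithm of \citet{hollering2026} takes polynomial time while the full Gr\"obner basis has doubly exponential length. Part (ii) gives an identification problem whose input is purely graphical and which has no polynomial-space algorithm. Neither conclusion rests on a complexity assumption.

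The proof reads the first equation in~\eqref{eq:link} as a step of a reversible machine. The unknown effects are its states, the covariances on doubtful edges are its counters, and a common formula has to record an entire accepting run. Several ingredients are due to others. Counting by repeated squaring goes back to \citet{lipton1976} and \citet{mayr1982}. Prime ideals with generators of doubly exponential degree were constructed by \citet{chistov2009} and by \citet{mccullough2018}, whose use of Rees algebras to turn syzygies into generators guides our argument. \citet{doerfler2024} encode equations by missing bidirected edges, with a numerical matrix $\Sigma$ supplying the coefficients. For us the graph has to do all the work, since its parameters are independent indeterminates. For discrete models, \citet{deloera2006} showed that Markov bases of three-way tables can be arbitrarily complicated. Those ideals are toric, so their degrees are at most singly exponential.

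Section~\ref{sec:setup} fixes definitions, and Section~\ref{sec:upper} collects upper bounds. Section~\ref{sec:counter} introduces counter systems, which Section~\ref{sec:encoding} encodes in mixed graphs. Section~\ref{sec:main} states the main results in full, and Section~\ref{sec:comparison} draws consequences for existing methods. All proofs are in the Appendix.

\section{Common Formulas and Vanishing Ideals}\label{sec:setup}

Let $G=(V,D,B)$ be an acyclic mixed graph. We treat its parameters $\theta$, that is, the free entries of $\Lambda$ and $\Omega$, as indeterminates. We do the same with the entries $\sigma$ of a symmetric matrix $\Sigma$. Equation~\eqref{eq:cov} defines a ring homomorphism $\tau_G:\R[\sigma]\to\R[\theta]$, and we put
\[
\cI=\langle \sigma_{uv}-\tau_G(\sigma_{uv}) : u,v\in V\rangle\subseteq\R[\theta,\sigma].
\]
The \emph{size} of a graph is its number of nodes plus its number of edges. For a mixed graph, this equals $|\theta|$. A graph has \emph{bandwidth} at most $w$ if its nodes can be numbered so that adjacent nodes differ by at most $w$. Bounded bandwidth implies bounded node degrees and bounded treewidth.

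\begin{definition}
A \emph{formula} for a parameter $\lambda$ in $G$ is a pair $a,b\in\R[\sigma]$ with $\lambda\,\tau_G(a)=\tau_G(b)$ and $\tau_G(a)\ne0$. Its \emph{degree} is $\max\{\deg a,\deg b\}$. Let $G_0$ be obtained from $G$ by deleting edges other than the one carrying $\lambda$. The formula is \emph{common} to $G$ and $G_0$ if also $\tau_{G_0}(a)\ne0$.
\end{definition}

The map $\tau_{G_0}$ is $\tau_G$ followed by setting the deleted parameters to zero. Hence a common formula identifies $\lambda$ in every graph between $G_0$ and $G$.

The graph $G$ is \emph{rationally identifiable} if each parameter has a formula. We will also refer to the \emph{identifying degree} $\ID_G$ of \citet{hollering2026}. It is the least $d$ for which the parameters can be ordered so that, for each $\theta_i$, the ideal $\cI$ contains a polynomial $\theta_ia-b$ of degree at most $d$. Here $a\notin\cI$, and $a$ and $b$ involve only $\sigma$ and earlier parameters.

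The model of a mixed graph consists of the matrices~\eqref{eq:cov} with $\Omega$ positive definite. The model of an undirected graph consists of the positive definite matrices $\Sigma$ with $(\Sigma^{-1})_{uv}=0$ for all distinct nonadjacent $u,v$.

\begin{definition}
The \emph{vanishing ideal} $J_G\subseteq\R[\sigma]$ of a mixed or undirected graph $G$ consists of the polynomials that are zero on its model. The \emph{generating degree} $\delta(G)$ is the least $d$ such that $J_G$ is generated by polynomials of degree at most $d$.
\end{definition}

For mixed graphs, $J_G=\ker\tau_G=\cI\cap\R[\sigma]$. The next lemma lets us use hidden variables while proving bounds for fully observed models. It is a version of the grading argument of \citet{sullivant2008}.

\begin{lemma}\label{lem:marginal}
Let $O\subseteq V$, and let $\sigma_O$ be the covariances indexed by $O\times O$. Setting all other covariances to zero maps every generating set of $J_G$ to a generating set of $J_G\cap\R[\sigma_O]$.
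\end{lemma}

\section{Upper Bounds from Elimination}\label{sec:upper}

We use two published results. If an ideal of dimension $r$ in $N$ variables is generated in degree at most $d\ge2$, then its reduced Gr\"obner bases have degree at most $d^{N^{O(1)}2^{O(r)}}$ \citep{mayr2013}. Over $\mathbb{Q}$, reduced lexicographic Gr\"obner bases can be computed in exponential work space \citep{kuehnle1996}.

\begin{proposition}\label{prop:upper}
A mixed or undirected graph $G$ of size $m$ has $\delta(G)\le 2^{2^{O(m)}}$. For a mixed graph $G$ and a subgraph $G_0$, the existence of a common formula is decidable in exponential space. If one exists, then one of degree $2^{2^{O(m)}}$ exists.
\end{proposition}

For a single graph, far smaller formulas suffice. We record this for comparison; the proof is Kronecker's classical differentiation argument.

\begin{proposition}\label{prop:single}
Let $G$ have $n$ nodes and size $m$. A parameter that has a formula in $G$ has one of degree at most $(2n)^m$.
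\end{proposition}

\section{Counter Systems}\label{sec:counter}

\begin{definition}
A \emph{counter system} $\cS$ has finitely many \emph{states}, among them two distinct states $s$ and $f$, and finitely many indeterminates called \emph{counters}. It has finitely many \emph{transitions} $\rho=(p,q,x_\rho)$, where $p,q$ are states and $x_\rho$ is a counter or $1$. If $x_\rho$ is a counter, then $\rho$ is a \emph{counting transition} with \emph{tail} $p$ and \emph{head} $q$.

Introduce an indeterminate $t_p$ for each state $p$. A \emph{configuration} is a product $\mu t_p$, where $\mu$ is a monomial in the counters. The \emph{configuration graph} has one undirected edge between $\mu t_p$ and $\mu x_\rho t_q$ for each monomial $\mu$ and each transition $\rho=(p,q,x_\rho)$.

Let $\cT$ be the connected component of $t_s$. We call $\cS$ a \emph{tree system} if $\cT$ is a finite tree. It \emph{accepts} if $\cT$ contains a configuration $\mu t_f$. In that case, its \emph{height} is the least degree of such a monomial $\mu$.
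\end{definition}

The exponents of $\mu$ are the values of the counters. A counting transition increases one value when walked forward. It can be walked backward if that value is positive.

In a mixed graph, the transitions will come with coefficients that we cannot choose. Cycles in $\cT$ could then create short identities that bypass the computation. The tree condition excludes this.

\begin{lemma}\label{lem:key}
Let $\cS$ be a tree system. For each transition $\rho=(p,q,x_\rho)$, let $\ell_\rho=\alpha_\rho t_p+\beta_\rho x_\rho t_q$ with nonzero real numbers $\alpha_\rho,\beta_\rho$. Suppose that
\begin{equation}\label{eq:key}
c\,t_s=\sum_\rho c_\rho\ell_\rho+c_f\,t_f
\end{equation}
for polynomials $c,c_\rho,c_f$ in the counters with $c(0)\ne0$. Then $\cS$ accepts. If $h$ is its height, then for each $j=0,\dots,h-1$ some $c_\rho$ has a term of degree $j$.
\end{lemma}

The next result adapts the constructions of \citet{lipton1976} and \citet{mayr1982}. We prove it in full because we need the tree condition.

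\begin{proposition}\label{prop:systems}\leavevmode
\begin{itemize}
\item[(i)] For each $k\ge1$, there is an accepting tree system $\cS_k$ of height $2^{2^k}$ in which $s$ is the tail of a counting transition. Its states, counters and transitions are divided into $O(k)$ levels of bounded size, and each transition involves only states and counters from its own level and the preceding one.
\item[(ii)] For every language in \EXPSPACE, there is a polynomial-time map from words to tree systems such that a word is in the language if and only if its system accepts.
\end{itemize}
\end{proposition}

\section{Encoding Counter Systems in Mixed Graphs}\label{sec:encoding}

\subsection{Patterns}

We first describe a class of graphs whose covariance equations are linear in the causal effects, as in Example~\ref{ex:intro}.

\begin{definition}\label{def:pattern}
A \emph{pattern} consists of disjoint sets $U$ of \emph{sources} and $W$ of \emph{sinks}, disjoint sets $D,C\subseteq U\times W$, and a set $E$ of unordered pairs of distinct sinks. Write $W_u=\{v:(u,v)\in D\cup C\}$. We require that, whenever $\{v,v'\}\in E$ and $v,v'\in W_u$, exactly one of $(u,v)$ and $(u,v')$ lies in $D$. For $e=\{v,v'\}\in E$, define
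\[
\ell_e=\sum_{u:\,(u,v)\in D,\ (u,v')\in C}\sigma_{uv'}\lambda_{uv}
\;+\sum_{u:\,(u,v')\in D,\ (u,v)\in C}\sigma_{uv}\lambda_{uv'} .
\]
Let $F$ be the set of pairs of distinct sinks that lie in a common set $W_u$ but not in $E$. The \emph{mixed graph of the pattern} has nodes $U\cup W$, directed edges $D$, and bidirected edges $B=D\cup C\cup F$.
\end{definition}

Bandwidth and colorings of a pattern refer to the undirected graph with edges $D\cup C\cup E$.

\begin{lemma}\label{lem:pattern}
Consider the mixed graph of a pattern, and fix a real matrix $\Lambda$ supported on $D$. A symmetric matrix $\Sigma$ has the form~\eqref{eq:cov}, with a symmetric $\Omega$ supported on $B$ and the diagonal, if and only if
\begin{equation}\label{eq:pattern}
\sigma_e=\ell_e\quad\text{for all }e\in E
\end{equation}
and all off-diagonal entries of $\Sigma$ outside $B\cup E$ are zero. Moreover, $\sigma_{uv}=\omega_{uv}$ for $(u,v)\in C$.
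\end{lemma}

\begin{definition}\label{def:encode}
A pattern \emph{encodes} a counter system $\cS$ if the following holds. Its effects are indexed by the states, and we write them as $\lambda_p$. The covariances on $C$ are divided into \emph{units}, \emph{weak covariances}, and one covariance for each counter, which we identify with that counter. The forms $\ell_e$ are exactly the following.
\begin{itemize}
\item[(a)] Each counting transition $(p,q,x)$ gives a form $\alpha\lambda_p+x\lambda_q$, and each transition $(p,q,1)$ gives a form $\alpha\lambda_p+\beta\lambda_q$. Here $\alpha$ and $\beta$ are units that depend on the transition.
\item[(b)] Each state $p$ gives a form $\zeta_p\lambda_p$. Here $\zeta_f$ is a unit, all other $\zeta_p$ are weak, and $\zeta_p\ne\zeta_s$ for $p\ne s$.
\end{itemize}
We write $G$ for the mixed graph of such a pattern. We write $G_0$ for the subgraph without the bidirected edges that carry counters or weak covariances.
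\end{definition}

The forms in (b) give every effect in $G$ an ordinary instrumental variable formula. The difficulty in constructing an encoding is that the same covariance must occur in all transitions of one counter, with no unwanted terms in any equation.

We proceed as follows. Given $\cS$, discard unused counters and replace each transition $(p,q,x_\rho)$ by a path of five transitions from $p$ to $q$ through four new states. The middle transition carries $x_\rho$, and the others carry $1$. Call the result $\cS'$. This subdivides the edges of $\cT$ and attaches finite pendant paths, so it preserves the tree condition, acceptance and height. Now carry out three steps.
\begin{enumerate}
\item For each state $p$ of $\cS'$, create a source $u_p$ and a sink $v_p$, and put $(u_p,v_p)$ into $D$. For each transition between $p$ and $q$, put $(u_p,v_q)$ and $(u_q,v_p)$ into $C$, and put $\{v_p,v_q\}$ into $E$.
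\item For each counter $x$, consider all transitions $(p,q,x)$. Merge their sources $u_q$ into one node, and merge their sinks $v_p$ into one node.
\item For each resulting source $u$, create a sink $z_u$ and put $(u,z_u)$ into $C$. Put $\{z_u,v\}$ into $E$ for all $(u,v)\in D$.
\end{enumerate}

\begin{lemma}\label{lem:encode}
These steps produce a pattern that encodes $\cS'$. For $\cS=\cS_k$, it has $O(k)$ nodes and bounded bandwidth.
\end{lemma}

States and counters are represented by pairs of nodes, so a graph on $n$ nodes has room for nearly $n^2$ of them. To use this room, we fold the pattern with the sets of \citet{behrend1946}, in the manner of \citet{ruzsa1978}.

\begin{lemma}\label{lem:fold}
For each $w$, there is a constant $\kappa$ such that the following holds for large $n$. If a system is encoded by a pattern of bandwidth at most $w$ with at most $n^2\exp(-\kappa\sqrt{\log n})$ nodes, then merging nodes yields a $(3w+1)$-colorable pattern with at most $n$ nodes that encodes the same system.
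\end{lemma}

\subsection{Formulas and Constraints of an Encoding}

Fix a pattern on $n$ nodes that encodes a tree system $\cS$.

\begin{proposition}\label{prop:formula}
We have $\ID_G\le2$. The effect $\lambda_s$ has a common formula for $G$ and $G_0$ if and only if $\cS$ accepts. In that case, the degree of every common formula is at least the height of $\cS$.
\end{proposition}

To bound the degree of constraints, we examine their gradients at one matrix. Define a family of symmetric matrices $\Sigma(x,\zeta,t)$ as follows. The diagonal entries are $n$, the units are $1$, the counters take the values $x$, and $\zeta_s=\zeta$. The entries on $E$ are given by~\eqref{eq:pattern} with $\lambda_p=t_p$. All remaining entries are zero. The matrix $\Sigma_0=\Sigma(0,0,0)$ is positive definite by diagonal dominance. Let $\sigma_*$ be the covariance $\sigma_e$ with $\ell_e=\zeta_s\lambda_s$, and write $\partial_*=\partial/\partial\sigma_*$.

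\begin{proposition}\label{prop:constraint}
Suppose that $\cS$ accepts and has height $h$.
\begin{itemize}
\item[(i)] There is a polynomial $g\in\R[\sigma]$ with $\partial_*g(\Sigma_0)=1$ that vanishes at every symmetric matrix satisfying~\eqref{eq:pattern} for some $\Lambda$.
\item[(ii)] If $g'\in\R[\sigma]$ vanishes at all $\Sigma(x,\zeta,t)$ and $\partial_*g'(\Sigma_0)\ne0$, then $g'$ has degree at least $h$ and at least $h$ terms.
\end{itemize}
\end{proposition}

\section{Doubly Exponential Lower Bounds}\label{sec:main}

We can now state the two parts of Theorem~\ref{thm:intro} precisely. Both statements concern large $m$ and $n$.

\begin{theorem}\label{thm:ideal}
The following holds for DAGs, for acyclic mixed graphs, and for undirected graphs.
\begin{itemize}
\item[(i)] The maximum of $\delta(G)$ over graphs of size at most $m$ is $2^{2^{\Theta(m)}}$. The lower bound is attained by graphs of bounded bandwidth.
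\item[(ii)] The maximum $\delta_n$ of $\delta(G)$ over graphs with at most $n$ nodes satisfies
\[
n^2\exp\bigl(-O(\sqrt{\log n})\bigr)\le\log_2\log_2\delta_n\le O(n^2).
\]
\end{itemize}
For DAGs, the lower bounds also hold for the largest number of terms of a polynomial in any generating set.
\end{theorem}

Every node of the DAGs in the proof is a source or a sink, and the lower bounds are proved for the marginal model of the sinks. They therefore apply to the sparse factor analysis models of \citet{drton2025} as well.

\begin{theorem}\label{thm:formula}
Given an acyclic mixed graph $G$, a subgraph $G_0$ and a directed edge of $G_0$, it is \EXPSPACE-complete to decide whether the effect on this edge has a common formula. Over the instances that have one, the maximum of its least degree obeys the bounds in Theorem~\ref{thm:ideal}(i) and (ii).

The hardness and the lower bounds hold even if $\ID_G\le2$ and $G_0$ differs from $G$ only in bidirected edges. In the lower bounds, the effect has a formula of degree one in $G$ and a formula of degree three in $G_0$.
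\end{theorem}

Together with Proposition~\ref{prop:single}, this shows that passing from one graph to two nested graphs adds a full exponential to the worst-case degree.

\begin{remark}
The model variety of a mixed graph has degree at most $(2n)^m$ by B\'ezout's inequality, and $J_G$ is a homogeneous prime ideal. So for some DAGs, $\delta(G)$ exceeds the degree of the variety by far. The failure of the Eisenbud--Goto conjecture, discovered by \citet{mccullough2018}, thus occurs among Gaussian Bayesian networks.
\end{remark}

\section{Comparison to Existing Methods}\label{sec:comparison}

The standard identifiability test computes a Gr\"obner basis of $\cI$ for an order that eliminates $\theta$; see \citet{garcia2010} and \citet[Proposition 3.3]{hollering2026}. Such a basis contains generators of $J_G$, which may be much larger than the formulas one is looking for.

\begin{corollary}\label{cor:gb}
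There are mixed graphs with at most $n$ nodes, with $\ID_G\le2$ and with no directed path of length two, such that every Gr\"obner basis of $\cI$ for an order that eliminates $\theta$ contains a polynomial with at least $2^{2^{n^{2-o(1)}}}$ terms. The graphs may be chosen to be DAGs, or to have a connected bidirected part.
\end{corollary}

On these graphs, the algorithm of \citet[Theorem 5.1]{hollering2026} with $d=2$ certifies rational identifiability in polynomial time. A connected bidirected part means that the decomposition of \citet{tian2005} cannot shorten the full computation.

For common formulas, the situation is reversed. Gr\"obner bases decide the problem within its complexity class, while methods that produce short formulas are necessarily incomplete. This remains true if intermediate results may be reused.

\begin{corollary}\label{cor:circuit}
There are instances of size at most $m$ that have a common formula and satisfy the following.
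\begin{itemize}
\item[(i)] Every arithmetic circuit that computes the effect from $\Sigma$ in $G$, and that never divides by a function vanishing identically on the model of $G_0$, has $2^{\Omega(m)}$ gates.
\item[(ii)] Suppose the effect is obtained from a sequence of polynomials $\theta_ia_i-b_i\in\cI$, where $a_i,b_i$ involve only $\sigma$ and earlier parameters and no $a_i$ vanishes identically in $G_0$. Then one of these polynomials has degree $2^{2^{\Omega(m)}}$.
\end{itemize}
\end{corollary}

Part (i) covers all methods that solve polynomially many linear systems of polynomial size, such as the half-trek and auxiliary cutset criteria \citep{foygel2012,kumor2020}.

\begin{remark}
For a DAG, $J_G$ is the saturation of the conditional independence ideal at the principal minors of $\Sigma$ \citep{boege2024}. Theorem~\ref{thm:ideal} shows how much this saturation can raise the degree. For the mixed graph of an encoding of $\cS_k'$, not even a description up to saturation has small degree. Indeed, suppose that $J_G$ is the saturation of an ideal $J$ at a polynomial $\pi$ with $\pi(\Sigma_0)\ne0$. Then $\pi^jg\in J$ for some $j$, with $g$ as in Proposition~\ref{prop:constraint}(i). So every generating set of $J$ contains a polynomial to which Proposition~\ref{prop:constraint}(ii) applies.
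\end{remark}

\section{Conclusion}

Elimination in Gaussian graphical models and linear causal models attains the doubly exponential worst case of general polynomial systems, even for graphs of bounded degree and treewidth. This rules out generating sets with short descriptions, and it proves that stopping a Gr\"obner basis computation at a low degree can save a doubly exponential factor. When a formula has to remain valid in a subgraph, the cost is inherent in the identification problem itself.

Our bounds concern exact formulas and generators of ideals. They do not bound the cost of numerical estimation, of describing a model as a set, or of deciding rational identifiability of a single graph. We leave open whether $\log\log\delta_n$ has order exactly $n^2$. It would also be useful to know how the degree of a common formula grows when only a fixed number of edges is in doubt.

\newpage
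\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Proofs of Sections~\ref{sec:setup} and~\ref{sec:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:marginal}]
Each model is invariant under $\Sigma\mapsto S\Sigma S$ for invertible diagonal matrices $S$. If $g\in J_G$, then by continuity $g(S\Sigma S)\in J_G$ for every diagonal $S$. Let $S$ have ones on $O$ and zeros elsewhere. It follows that the substitution in the lemma maps $J_G$ into $J_G\cap\R[\sigma_O]$. It is a ring homomorphism that fixes $\R[\sigma_O]$. Applying it to an expression of any $g\in J_G\cap\R[\sigma_O]$ in the given generators proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $G$ have $n\le m$ nodes. The ideal $\cI$ has $O(n^2)$ variables, generators of degree at most $2n$, and dimension $m$. Its reduced Gr\"obner bases therefore have degree at most $\Delta=2^{2^{O(m)}}$. By the elimination theorem, $\delta(G)\le\Delta$. For an undirected graph, use instead the ideal generated by the entries of $K\Sigma-I$, where $K$ is a symbolic symmetric matrix with zeros at the nonedges. Its quotient ring is the domain $\R[K][1/\det K]$ of dimension $m$, and eliminating $K$ gives $J_G$.

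For common formulas, use a lexicographic order in which $\lambda$ is smaller than all other parameters and larger than all covariances. Let $\lambda a_i-b_i$, with $a_i,b_i\in\R[\sigma]$, be the elements of the reduced Gr\"obner basis of $\cI$ that have degree one in $\lambda$ and involve no other parameter. Let $(a,b)$ be any formula. Dividing $\lambda a-b\in\cI$ by the basis uses only these elements, with multipliers in $\R[\sigma]$, and elements of $J_G$. Comparing coefficients of $\lambda$ gives $a\in\langle a_1,a_2,\dots\rangle+J_G$. Since $\tau_{G_0}$ vanishes on $J_G$, a common formula exists if and only if $\tau_{G_0}(a_i)\ne0$ for some $i$. In that case, $(a_i,b_i)$ is a common formula of degree at most $\Delta$.

The basis is computable in exponential work space and has at most doubly exponential length. The polynomial $\tau_{G_0}(a_i)$ is nonzero if and only if it is nonzero somewhere on the grid $\{0,\dots,2n\Delta\}^m$. Evaluating it there takes iterated sums and products of rational numbers. These need space polylogarithmic in the doubly exponential length of the data. Composing the two computations, with bits of the basis recomputed on demand, uses exponential space.
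\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
Let $\mathbb{K}$ be the field generated by the polynomials $\tau_G(\sigma_{uv})$, and let $\lambda\in\mathbb{K}$ be the parameter. Choose a transcendence basis $z_1,\dots,z_r$ among these polynomials, so that $r\le m$. Choose a real linear combination $z_0$ of the $\tau_G(\sigma_{uv})$ that generates $\mathbb{K}$ over $\R(z_1,\dots,z_r)$. Let $d$ be the degree of this extension.

For a new indeterminate $y$, let $P(y,Z_0,\dots,Z_r)$ be the irreducible real polynomial with
\[
P(y,z_0+y\lambda,z_1,\dots,z_r)=0 .
\]
Its degree in $Z_0$ is at most $d$. Its total degree in $Z_0,\dots,Z_r$ is at most $(2n)^r$, by B\'ezout's inequality over $\R(y)$. Irreducibility gives $P(0,Z)\ne0$. Hence $P(0,Z_0,z_1,\dots,z_r)$ is a nonzero scalar multiple of the minimal polynomial of $z_0$, and $\partial_{Z_0}P(0,z)\ne0$. Differentiating the displayed identity at $y=0$ gives the formula $\lambda\,\partial_{Z_0}P(0,z)=-\partial_yP(0,z)$.
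\end{proof}

\section{Proofs of Section~\ref{sec:counter}}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Call the edge given by $(\mu,\rho)$ \emph{used} if $\mu$ occurs in $c_\rho$. Let $\cT'$ be the component of $t_s$ in the graph of used edges. It is a subtree of $\cT$. Working outward from $t_s$, we can therefore assign a real number $\varphi(\mu t_p)$ to each configuration in $\cT'$ so that $\varphi(t_s)=1$ and
\[
\alpha_\rho\varphi(\mu t_p)+\beta_\rho\varphi(\mu x_\rho t_q)=0
\]
on each edge of $\cT'$. Set $\varphi=0$ on all other configurations, and extend $\varphi$ linearly. A used edge either belongs to $\cT'$ or has no endpoint in it. Hence $\varphi(c_\rho\ell_\rho)=0$ for all $\rho$.

If $\cT$ contained $\mu t_s$ with $\mu\ne1$, then multiplying a path from $t_s$ to $\mu t_s$ by powers of $\mu$ would show that $\cT$ contains every $\mu^jt_s$. This is impossible because $\cT$ is finite. Thus $\varphi(c\,t_s)=c(0)\ne0$, and~\eqref{eq:key} gives $\varphi(c_ft_f)\ne0$. So a path of used edges leads from $t_s$ to some $\mu t_f$, and $\cS$ accepts.

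Along this path, the degree in the counters starts at $0$, ends at $h$ or more, and changes by at most one in each step. For each $j<h$, some edge of the path thus joins degrees $j$ and $j+1$. This edge comes from a term of degree $j$ in some $c_\rho$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:systems}]
Put $N_k=2^{2^k}$. For the moment, we also allow \emph{long transitions} $(p,q,x^N)$ with exponent $N\ge2$, which join $\mu t_p$ to $\mu x^Nt_q$. A \emph{route} from $p$ to $q$ is a path of transitions through new states. We specify it by listing the successive changes of the counters. A decrease is realized by a transition in the opposite orientation. Routes can be walked in both directions. A walk into a route that stops because a counter would become negative contributes only a pendant path to the configuration graph.

\medskip\noindent\emph{Step 1: Replacing the exponent $N^2$ by $N$.}
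Suppose that the long transitions of a system are $(p_i,q_i,x_i^{N^2})$ for $i=1,\dots,r$. Delete them. Add states $A,P,R,Z$, counters $y_1,\dots,y_r,c,c',d,d'$, and the following routes, for all $i$:
\begin{gather*}
p_i\xrightarrow{\,y_i+1\,}A,\qquad A\xrightarrow{\,c+N\,}P,\qquad P\xrightarrow{\,c'-N\,}Z,\qquad Z\xrightarrow{\,y_i-1\,}q_i,\\
P\xrightarrow{\,c-1,\ d+N\,}R,\qquad R\xrightarrow{\,d'-N,\ c'+1\,}P,\qquad
R\xrightarrow{\,y_i-1,\ d-1,\ x_i+1,\ d'+1,\ y_i+1\,}R .
\end{gather*}
The new system has four long transitions, each with exponent $N$. We regard an old configuration as a new one in which all new counters are zero.

Fix $i$, the values of the old counters other than $x_i$, and an integer $\xi\ge-N^2$. Consider the following configurations, in which $y_i$ has value $1$ and the other counters $y_{i'}$ have value $0$.
\begin{center}
\begin{tabular}{lllll}\toprule
name & state & values of $(c,c',d,d')$ & value of $x_i$ & range\\\midrule
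$A_*$ & $A$ & $(0,0,0,0)$ & $\xi$ & \\
$P_j$ & $P$ & $(N-j,\,j,\,0,\,0)$ & $\xi+jN$ & $0\le j\le N$\\
$R_{j,l}$ & $R$ & $(N-j-1,\,j,\,N-l,\,l)$ & $\xi+jN+l$ & $0\le j<N,\ 0\le l\le N$\\
$Z_*$ & $Z$ & $(0,0,0,0)$ & $\xi+N^2$ & \\\bottomrule
\end{tabular}
\end{center}
Arrange them in the chain
\[
A_*,\ P_0,\ R_{0,0},\dots,R_{0,N},\ P_1,\ R_{1,0},\ \dots,\ R_{N-1,N},\ P_N,\ Z_*,
\]
and discard those in which the value of $x_i$ is negative. The routes that can be completed from a member of the chain are as follows.
\begin{itemize}
\item From $A_*$, one reaches $P_0$ or the old configuration with state $p_i$ and $x_i$-value $\xi$. From $Z_*$, one reaches $P_N$ or the old configuration with state $q_i$ and $x_i$-value $\xi+N^2$.
\item From $P_j$, one reaches $A_*$ if $j=0$, $Z_*$ if $j=N$, $R_{j,0}$ if $j<N$, and $R_{j-1,N}$ if $j>0$.
\item From $R_{j,l}$, one reaches $P_j$ if $l=0$, and $P_{j+1}$ if $l=N$. Only the $i$-th loop at $R$ can be entered. It leads to $R_{j,l+1}$ if $l<N$, and to $R_{j,l-1}$ if $l>0$ and $x_i$ has positive value.
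\end{itemize}
Thus only consecutive members of the chain are joined. Different chains are disjoint, since any member determines $i$, $\xi$ and the other old counters. Every step from an old configuration into the new states enters one of these chains.

If $\xi\ge0$, the chain replaces one edge of a deleted transition. If $\xi<0$, what remains of it is a pendant path. So the new component of $t_s$ arises from the old one by subdividing edges and attaching finitely many finite pendant trees, all on new states. The tree condition, acceptance and height are preserved.

Since $N_k=N_{k-1}^2$, applying this step $k$ times lowers the exponent from $N_k$ to $N_0=2$. We then replace each remaining long transition by a route of two counting transitions, which preserves the same three properties.

\medskip\noindent\emph{Step 2: Proof of (i).}
Start with the single long transition $(s,f,x^{N_k})$. The component of $t_s$ is one edge, and the height is $N_k$. Apply Step 1. Each application adds a bounded number of states, counters and transitions, which form a new level. The new transitions involve only this level and the preceding one. The first application creates the counting transition $(s,A,y_1)$.

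\medskip\noindent\emph{Step 3: Proof of (ii).}
A deterministic counter machine has halting states and two kinds of instructions. One kind increases a counter and jumps. The other jumps to one state if a counter is zero, and otherwise decreases it and jumps to another state. A Turing machine that uses space $S$ can be simulated by such a machine with a fixed number of counters of value $2^{O(S)}$ \citep{fischer1968}. So, for a language in \EXPSPACE, an input word yields in polynomial time a unary integer $k$ and a counter machine with the following properties. Started with zero counters, the machine halts, and no counter exceeds $N_k$. It halts in the state $f$ if and only if the word is in the language.

For each counter $x$ of the machine, introduce a second counter $\bar x$. Add a route from a new state $s$ to the initial state that increases each $\bar x$ by $N_k$. Represent an increase of $x$ by the route $(\bar x-1,\,x+1)$, a decrease by $(x-1,\,\bar x+1)$, and a successful zero test by $(\bar x-N_k,\,\bar x+N_k)$. In every configuration of $\cT$ at a machine state, the values of $x$ and $\bar x$ sum to $N_k$. The initial route can be completed backward only from the initial machine configuration, and it then ends at $t_s$.

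Up to subdivisions and pendant paths, $\cT$ is therefore a connected component of the graph of machine configurations with values at most $N_k$. Direct the edges of this finite graph by the steps of the machine. Every vertex has out-degree at most one, and the component contains the final configuration of the run, which has out-degree zero. A connected graph on $L$ vertices has at least $L-1$ edges. Hence the component is a tree and has no other vertex of out-degree zero. In particular, it contains a configuration with state $f$ if and only if the run ends in $f$. Step 1 removes the long transitions in polynomial time.
\end{proof}

\section{Proofs of Section~\ref{sec:encoding}}

\begin{proof}[Proof of Lemma~\ref{lem:pattern}]
Distinct sources are uncorrelated. For $u\in U$ and $v,v'\in W$, possibly equal, Equation~\eqref{eq:cov} reads
\begin{equation}\label{eq:entries}
\sigma_{uu}=\omega_{uu},\qquad
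\sigma_{uv}=\omega_{uv}+\lambda_{uv}\omega_{uu},\qquad
\sigma_{vv'}=\omega_{vv'}+\sum_{u\in U}(\lambda_{uv}\sigma_{uv'}+\lambda_{uv'}\omega_{uv}).
\end{equation}
Thus $\sigma_{uv}=\omega_{uv}$ on $C$, and $\sigma_{uv}=0$ if $v\notin W_u$. Only sources with $v,v'\in W_u$ contribute to the last sum. By Definition~\ref{def:pattern}, we obtain $\sigma_e=\ell_e$ on $E$, and zero at all off-diagonal pairs outside $B\cup E$. Conversely, given arbitrary entries of $\Sigma$ on $B$ and the diagonal, we can solve~\eqref{eq:entries} from left to right for the corresponding entries of $\Omega$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:encode}]
Consider the undirected graph formed by the states and transitions of $\cS'$. It has girth at least five, and endpoints of distinct counting transitions have distance at least four. If $u_p=u_{p'}$ with $p\ne p'$, then $p$ and $p'$ are heads. If $v_p=v_{p'}$ with $p\ne p'$, then they are tails. In both cases $\dist(p,p')\ge4$.

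\emph{Pairs in $D\cup C$.} The first step of the construction creates the pairs $(u_p,v_q)$ with $\dist(p,q)\le1$. Suppose that two of them, indexed by $(p,q)\ne(p',q')$, become equal. If $p=p'$, then $q\ne q'$ and $\dist(q,q')\le2$, which is impossible. The case $q=q'$ is excluded in the same way. So $p$ is a head and $q$ is a tail. As $\dist(p,q)\le1$, they belong to one counting transition. The same holds for $p'$ and $q'$, with the same counter. Thus the only coincidences are the intended ones. In particular, the effects remain distinct and $D\cap C=\emptyset$.

\emph{Pairs in $E$.} Let $p$ and $q$ be adjacent states. Then $u_p\ne u_q$ and $v_p\ne v_q$. The two states are not both tails, so we may assume that $q$ is not a tail. Then $v_q$ is merged with no other sink. Two neighbors of $q$ have distance at most two, so no other transition gives the pair $\{v_p,v_q\}$.

Now suppose that $v_p,v_q\in W_u$. Then there are states $r,r',p'$ with
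\[
u=u_r=u_{r'},\qquad v_{p'}=v_p,\qquad \dist(r,q)\le1,\qquad \dist(r',p')\le1 .
\]
Note that $\dist(r,p)\le2$. We claim that $\dist(r,p)\le1$. If $r=r'$, then $\dist(p,p')\le3$, so $p=p'$ and the claim follows. If $r\ne r'$, then $r$ is a head and $\dist(r,r')\ge4$, which forces $p\ne p'$. So $p$ is a tail within distance two of the head $r$. Hence they belong to the same transition, and the claim follows again. Since there are no triangles, we conclude that $r\in\{p,q\}$.

The requirement of Definition~\ref{def:pattern} therefore holds for $\{v_p,v_q\}$, and its form is
\[
\sigma_{u_pv_q}\lambda_p+\sigma_{u_qv_p}\lambda_q .
\]
For a counting transition $(p,q,x)$, we identify $\sigma_{u_qv_p}$ with $x$. All other coefficients in these forms are declared units. This gives (a) of Definition~\ref{def:encode}.

The sink $z_u$ lies only in $W_u$. So the third step adds exactly the forms $\zeta_p\lambda_p$, where $\zeta_p=\sigma_{uz_u}$ for $u=u_p$. The states $s$ and $f$ are not heads in $\cS'$, so each of $\zeta_s$ and $\zeta_f$ differs from all other $\zeta_p$. This gives (b).

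For $\cS_k$, place each new state on the level of its transition, and each node on the level of a state from which it arises. Each level has boundedly many nodes, and pairs in $D\cup C\cup E$ join levels at bounded distance. Numbering the nodes level by level gives bounded bandwidth.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fold}]
For large $\nu$, there is a set $\mathcal{B}\subseteq\{1,\dots,\nu\}$ of size $\nu\exp(-O(\sqrt{\log\nu}))$ in which
\begin{equation}\label{eq:behrend}
j_1d_1+j_2d_2=(j_1+j_2)d_3,\qquad 1\le j_1,j_2\le w,
\end{equation}
implies $d_1=d_2=d_3$. This is Behrend's construction. Put $R=\lceil\exp\sqrt{\log\nu}\rceil$, and consider the positive integers with $\lfloor\log\nu/\log(2wR)\rfloor$ digits in base $2wR$, all less than $R$. Keep those whose sum of squared digits takes the most frequent value. No carries occur in~\eqref{eq:behrend}, and a sphere contains no three collinear points.

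Choose a prime $P$ with $w\nu<P\le2w\nu$. Divide an initial segment of the positive integers into blocks of length $\nu$, one for each $d\in\mathcal{B}$, separated by gaps of length $w$. We give each position $i$ a label whose first coordinate is $i \bmod (3w+1)$. If $i$ is the $l$-th position in block $d$, the second coordinate is $ld\bmod P$. If $i$ lies in a gap, the second coordinate is a symbol private to $i$. There are $O(\nu)$ labels and at least $\nu|\mathcal{B}|$ positions. Call a pair of distinct positions \emph{close} if they differ by at most $w$. The labels of a close pair are distinct, and they determine the signed difference of its positions. We prove two claims.

\emph{Distinct close pairs have distinct pairs of labels.} If one label is private, it determines its position, and the signed difference determines the other. Otherwise both positions lie in one block $d$. If they differ by $j$, the second coordinates differ by $jd$ modulo $P$. This determines $d$, and the labels within a block are distinct.

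\emph{If the labels of three close pairs form a triangle, then so do the pairs.} The three signed differences around the triangle sum to zero modulo $3w+1$, and hence they sum to zero. Their absolute values are therefore $j_1$, $j_2$ and $j_1+j_2\le w$. Suppose that one label is private. The two pairs containing it share a position, and their other positions form a close pair with the labels of the third pair. By the first claim, this is the third pair. If no label is private, the pairs lie in blocks $d_1,d_2,d_3$ that satisfy~\eqref{eq:behrend} modulo $P$. Both sides lie between $1$ and $w\nu<P$, so they are equal. Thus all three pairs lie in one block, where labels determine positions.

Now place the nodes of the pattern at the positions given by its bandwidth ordering. Merge two sources, or two sinks, if they have the same label. By the first claim, the pairs in $D\cup C\cup E$ remain distinct. Suppose that after merging, $\{v,v'\}\in E$ and $v,v'\in W_u$. By the second claim, these three pairs formed a triangle before merging. So we obtain a pattern with the same forms $\ell_e$, and it encodes the same system. The first coordinates of the labels give a proper coloring. Taking $\nu$ to be a small constant multiple of $n$ completes the proof.
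\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:formula}]
By Lemma~\ref{lem:pattern} and Definition~\ref{def:encode}(b), each effect has a polynomial $\zeta_p\lambda_p-\sigma_e\in\cI$ with $\zeta_p\notin\cI$. The equations~\eqref{eq:entries} have degree at most two and then identify the entries of $\Omega$ in turn. Hence $\ID_G\le2$.

Suppose that $\cS$ accepts. Take the polynomial ring in the covariances on $C$, and invert the units. Consider the free module with basis $(\lambda_p)$ over this ring, modulo the forms $\ell_e$. In the quotient, $\lambda_f=0$. For each transition $(p,q,x_\rho)$, the elements $\lambda_p$ and $x_\rho\lambda_q$ agree up to an invertible factor. Following a path from $t_s$ to some $\mu t_f$ shows that $\lambda_s=0$ in the quotient. Clearing denominators gives a polynomial identity
\begin{equation}\label{eq:run}
a\lambda_s=\sum_{e\in E}b_e\ell_e ,
\end{equation}
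where $a$ is a monomial in the units and the $b_e$ are polynomials in the covariances on $C$. Put $b=\sum_eb_e\sigma_e$. Each unit equals a parameter of $G_0$, so $\tau_{G_0}(a)\ne0$. Thus $(a,b)$ is a common formula.

Conversely, let $(a,b)$ be any common formula, of degree $d$. Choose real parameters of $G_0$, with effects $\lambda^\circ$ and covariance matrix $\Sigma^\circ$, such that $a(\Sigma^\circ)\ne0$ and all units are nonzero. The counters and weak covariances are zero in $\Sigma^\circ$. Define $\Sigma^\circ(x,t)$ by changing the counters to $x$, recomputing the entries on $E$ from~\eqref{eq:pattern} with $\lambda=\lambda^\circ+t$, and keeping all other entries. By Lemma~\ref{lem:pattern}, this matrix has the form~\eqref{eq:cov} for $G$ with effects $\lambda^\circ+t$. Hence
\[
(\lambda_s^\circ+t_s)\,a(\Sigma^\circ(x,t))=b(\Sigma^\circ(x,t)).
\]
The part of this identity that is linear in $t$ is
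\[
a(\Sigma^\circ(x,0))\,t_s=\sum_{e\in E}\Bigl(\frac{\partial b}{\partial\sigma_e}-\lambda_s^\circ\frac{\partial a}{\partial\sigma_e}\Bigr)(\Sigma^\circ(x,0))\cdot\ell_e^\circ ,
\]
where $\ell_e^\circ$ is $\ell_e$ with $t$ in place of $\lambda$ and with the units and weak covariances of $\Sigma^\circ$. The nonzero forms $\ell_e^\circ$ are a multiple of $t_f$ and forms $\ell_\rho$ as in Lemma~\ref{lem:key}. The entries of $\Sigma^\circ(x,0)$ have degree at most one in $x$, so the coefficients on the right have degree at most $d-1$. The coefficient on the left is nonzero at $x=0$. By Lemma~\ref{lem:key}, $\cS$ accepts and its height is at most $d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:constraint}]
For (i), take $a$ and $b_e$ from~\eqref{eq:run}, and put $g=a\sigma_*-\zeta_s\sum_eb_e\sigma_e$. If~\eqref{eq:pattern} holds, then $g=a\zeta_s\lambda_s-\zeta_sa\lambda_s=0$. At $\Sigma_0$ we have $a=1$ and $\zeta_s=0$, so $\partial_*g(\Sigma_0)=1$.

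For (ii), consider the part of $g'(\Sigma(x,\zeta,t))=0$ that has degree one in $t$ and degree one in $\zeta$. Only terms of $g'$ with total degree one in the covariances on $E$ contribute. A term containing $\sigma_*$ contributes a scalar multiple of $\mu t_s$, where $\mu$ is its factor in the counters. Any other term contributes a scalar multiple of $\mu t_f$, or of $\mu(t_p+x_\rho t_q)$ for a transition $\rho=(p,q,x_\rho)$. We obtain an identity of the form~\eqref{eq:key} with $c(0)=\partial_*g'(\Sigma_0)\ne0$.

By Lemma~\ref{lem:key}, for each $j=0,\dots,h-1$, the polynomial $g'$ has a term of degree $j$ in the counters that also contains a covariance on $E$. These $h$ terms are distinct, and the last has degree at least $h$.
\end{proof}

\section{Proofs of Sections~\ref{sec:main} and~\ref{sec:comparison}}

We use two families of patterns that encode $\cS_k'$, whose height is $h=2^{2^k}$. The \emph{sparse patterns} of Lemma~\ref{lem:encode} have $O(k)$ nodes and bounded bandwidth. The \emph{folded patterns} of Lemma~\ref{lem:fold} have at most $n$ nodes, with $k\ge n^2\exp(-O(\sqrt{\log n}))$. Both families have proper colorings with a bounded number of colors. Changing the number of nodes by a constant factor affects none of the claimed bounds.

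\begin{proof}[Proof of Theorem~\ref{thm:ideal}]
The upper bounds follow from Proposition~\ref{prop:upper}, since a graph on $n$ nodes has size at most $n^2$. Every DAG is a mixed graph, so it suffices to prove the lower bounds for DAGs and undirected graphs.

Fix a sparse or folded pattern with node set $O=U\cup W$, and let $g$ be as in Proposition~\ref{prop:constraint}(i). Call the pairs in $D\cup F$ \emph{masked}. None of them lies in $C\cup E$. Consider symmetric $O\times O$ matrices
\begin{equation}\label{eq:factor}
\Psi+\sum_{u\in U}\eta_u\gamma_u\gamma_u^{\top},
\end{equation}
where $\eta_u\in\R$ and the vector $\gamma_u$ is supported on $\{u\}\cup W_u$. We need two facts.
\begin{itemize}
\item[(1)] \emph{If $\Psi$ vanishes on $C\cup E$, then $g$ vanishes at~\eqref{eq:factor}.} By continuity, we may assume that all $\gamma_u(u)\ne0$. The entry at $(u,v')\in C$ is $\eta_u\gamma_u(u)\gamma_u(v')$. By Definition~\ref{def:pattern}, the entries on $E$ then satisfy~\eqref{eq:pattern} with $\lambda_{uv}=\gamma_u(v)/\gamma_u(u)$.
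\item[(2)] \emph{Each $\Sigma(x,\zeta,t)$ has the form~\eqref{eq:factor} with all $\eta_u=1$ and with $\Psi$ supported on the diagonal and the masked pairs.} Put $\gamma_u(u)=1$. For $(u,v)\in C$, let $\gamma_u(v)$ be the corresponding entry of $\Sigma(x,\zeta,t)$. For the edge $(u,v)\in D$ of state $p$, put $\gamma_u(v)=t_p$. Then $\sum_u\gamma_u\gamma_u^{\top}$ agrees with $\Sigma(x,\zeta,t)$ on $C\cup E$. Both matrices vanish at all other unmasked off-diagonal pairs.
\end{itemize}

\emph{DAGs.} We construct a DAG $H$ in which the nodes of $O$ are sinks. For each $u\in U$, add a source with children $\{u\}\cup W_u$. For each $y\in O$ and each color $j$, add a source whose children are $y$ and all nodes $z$ of color $j$ for which $\{y,z\}$ is masked. Then $H$ has $O(|O|)$ nodes, and it has bounded bandwidth if the pattern is sparse.

Two children of a source of the second kind form a masked pair or have the same color. So these sources contribute nothing on $C\cup E$. By (1), the polynomial $g$ lies in the ideal $J=J_H\cap\R[\sigma_O]$.

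Next, we show that $J$ vanishes at every $\Sigma(x,\zeta,t)$. Elements of $J$ vanish on the image of all real parameter values, including negative error variances. Take $\gamma_u$ and $\Psi$ from (2). Give all sources variance one, and give the sources of the first kind the edge coefficients $\gamma_u$. For the source indexed by $(y,j)$, use the coefficient $1/\epsilon$ for $y$ and $\epsilon\Psi_{yz}/2$ for each other child $z$. Together, the sources of the second kind then contribute $\Psi+O(\epsilon^2)$ off the diagonal. Choose the error variances of the sinks to match the diagonal. As $\epsilon\to0$, the resulting $O\times O$ matrices converge to $\Sigma(x,\zeta,t)$, which proves the claim.

Let $g_1,g_2,\dots$ generate $J$, and write $g=\sum_ic_ig_i$. All $g_i$ vanish at $\Sigma_0$, so
\begin{equation}\label{eq:leibniz}
1=\partial_*g(\Sigma_0)=\sum_ic_i(\Sigma_0)\,\partial_*g_i(\Sigma_0).
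\end{equation}
By Proposition~\ref{prop:constraint}(ii), some $g_i$ has degree at least $h$ and at least $h$ terms. Setting variables to zero increases neither quantity. By Lemma~\ref{lem:marginal}, the same conclusion holds for every generating set of $J_H$.

\emph{Undirected graphs.} Let $H$ have the nodes $O$, with an edge at every masked pair. For each $u\in U$, add a node adjacent to $\{u\}\cup W_u$. Again $H$ has $O(|O|)$ nodes, and it has bounded bandwidth if the pattern is sparse. Its concentration matrices and marginal covariance matrices satisfy
\[
\Sigma^{-1}=\begin{pmatrix}\Psi&\Gamma\\ \Gamma^{\top}&\Delta\end{pmatrix},
\qquad (\Sigma_{O,O})^{-1}=\Psi-\Gamma\Delta^{-1}\Gamma^{\top}.
\]
Here $\Delta$ is diagonal, $\Gamma$ has columns $\gamma_u$, and $\Psi$ is supported on the diagonal and the masked pairs. Let $\mathcal{Y}$ be the Zariski closure of the set of matrices $(\Sigma_{O,O})^{-1}$. By (1), $g$ vanishes on $\mathcal{Y}$. The positive definite block matrices are Zariski dense among all block matrices of this shape. So we may take $\Delta=-I$, and (2) shows that $\mathcal{Y}$ contains every $\Sigma(x,\zeta,t)$.

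Let $d=\delta(H)$. By Lemma~\ref{lem:marginal}, the ideal $J_H\cap\R[\sigma_O]$ has generators $g_i$ of degree at most $d$. The polynomials $\hat g_i(Y)=\det(Y)^d\,g_i(Y^{-1})$ have degree at most $d|O|$ and vanish on $\mathcal{Y}$. The polynomial $\det(Y)^{\deg g}g(Y^{-1})$ lies in $J_H\cap\R[\sigma_O]$. Expressing it in the $g_i$ and substituting $Y^{-1}$ for $Y$ gives $g=\sum_ic_i\hat g_i$, where the $c_i$ are rational functions whose denominators are powers of $\det Y$.

Since $\Sigma_0$ is invertible, the calculation~\eqref{eq:leibniz} shows that $\partial_*\hat g_i(\Sigma_0)\ne0$ for some $i$. Proposition~\ref{prop:constraint}(ii) gives $d\ge h/|O|$, which is at least $2^{2^{k-1}}$ for large $k$. In both constructions, the sparse patterns give (i) and the folded patterns give (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Membership in \EXPSPACE{} and the upper bounds are in Proposition~\ref{prop:upper}. The construction of Lemma~\ref{lem:encode} takes polynomial time, so hardness follows from Propositions~\ref{prop:systems}(ii) and~\ref{prop:formula}. Applying Proposition~\ref{prop:formula} to the sparse and folded patterns gives the lower bounds. The mixed graph of a sparse pattern has bounded bandwidth, because the two sinks of a pair in $F$ are adjacent to a common source.

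In $G$, the formula $\lambda_s=\sigma_*/\zeta_s$ has degree one. In $\cS_k$, the state $s$ is the tail of a counting transition. So $\cS_k'$ has transitions $(s,p_1,1)$, $(p_1,p_2,1)$ and $(p_2,p_3,x)$. In $G_0$ we have $x=0$, and their equations become
\[
\sigma_{e_1}=\alpha_1\lambda_s+\beta_1\lambda_{p_1},\qquad
\sigma_{e_2}=\alpha_2\lambda_{p_1}+\beta_2\lambda_{p_2},\qquad
\sigma_{e_3}=\alpha_3\lambda_{p_2}.
\]
Solving from right to left gives a formula of degree three with denominator $\alpha_1\alpha_2\alpha_3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gb}]
By the elimination theorem, the Gr\"obner basis contains a generating set of the vanishing ideal. For the DAG $H$ built from a folded pattern, Theorem~\ref{thm:ideal} bounds the number of terms. For its sources $u$ and sinks $v$, we have $\omega_{uu}=\sigma_{uu}$, $\lambda_{uv}\sigma_{uu}=\sigma_{uv}$ and $\omega_{vv}=\sigma_{vv}-\sum_u\lambda_{uv}\sigma_{uv}$. Thus $\ID_H\le2$.

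For the second choice, take the mixed graph $G$ of a folded pattern. The states of $\cS_k'$ are connected by its transitions, so the bidirected part of $G$ is connected. Proposition~\ref{prop:formula} gives $\ID_G\le2$. By Lemma~\ref{lem:pattern}, the ideal $J_G$ contains $g$ and vanishes at every $\Sigma(x,\zeta,t)$. Now apply~\eqref{eq:leibniz} and Proposition~\ref{prop:constraint}(ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:circuit}]
Use the sparse patterns with $k=\Omega(m)$. For (i), represent the value of each gate by a numerator and a denominator in $\R[\sigma]$, without cancellation. Each gate at most doubles the largest degree. Since $J_{G_0}$ is prime, the assumption on divisions ensures that no denominator lies in $J_{G_0}$. A circuit with $L$ gates thus yields a common formula of degree at most $2^L$, and $L\ge2^k$.

For (ii), let $d$ be the largest degree in the sequence. Suppose that the covariances and the parameters identified so far are written as fractions of degree at most $\Delta$, with one common denominator outside $J_{G_0}$. Substituting them into $b_i/a_i$ gives such a representation, including $\theta_i$, of degree at most $(d+1)\Delta$. There are at most $m$ parameters, so we obtain a common formula of degree at most $(d+1)^m$. Hence $d+1\ge2^{2^k/m}$.
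\end{proof}

\end{document}
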